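# A Short Proof of the Axiomatic Factoring Theorem for Pairwise Decision-Making Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Axioms of choice offer one way to justify the model classes with which AI systems learn human preferences. The *axiomatic factoring theorem* of Cousins et al. (2025) derives a two-stage class, in which options are scored feature by feature and the score difference passes through a sigmoid. We give a short, self-contained proof. Its only analytic tools are the intermediate value theorem and monotone limits, and the sigmoid's continuity comes directly from its symmetry.

We prove the theorem as printed, but also find that its transitivity axiom makes three of its four items vacuous. We therefore work with a weaker, satisfiable axiom. Under that axiom the sigmoid representation holds unchanged, whereas the feature-wise factorings fail for a smooth Bradley–Terry model. We recover them under a condition that is necessary and sufficient.

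## 1 Introduction

Learning from pairwise comparisons begins with a choice of hypothesis class. A common choice assigns a score $h(x)$ to each option and predicts that $x$ is chosen over $y$ with probability $\sigma(h(x)-h(y))$. Cousins et al. (2025, Theorem 3.4) derive this form from axioms on choice probabilities. Their theorem has four items: a factoring on countable domains, the existence of $\sigma$ and $h$, and two decompositions of $h$ across features. The main difficulty is to produce $\sigma$, for which they use a limiting argument for commutativity and then a representation theorem for symmetric functions.

This work constructs $\sigma$ directly. The transitivity axiom makes the probabilities in $(0,1)$ a group, in which the inverse of $p$ is $1-p$. Repeated square roots give an increasing homomorphism from the dyadic rationals into this group, and we let $\sigma$ be its left limit. Then $\sigma$ is left-continuous and satisfies $\sigma(-t)=1-\sigma(t)$, so it is continuous. The decompositions across features follow by reading one rectangle of options from two opposite corners.

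The original statement needs some care. It requires the transitivity law to be continuous on the *closed* unit square, and we show that no decision-maker then satisfies the first three axioms. Items 2–4 are thus true as printed, but vacuously so. To prove something substantive, we require continuity only on the *open* square (Section 3.1). Item 2 remains true under this weaker hypothesis, and items 3 and 4 hold when the rule for combining feature changes is *balanced* (Section 3.2). We then show that balance cannot be avoided, and deduce the printed theorem in full (Section 3.3). Appendix A contains all proofs.

## 2 Related Work

Representations of the form $\sigma(h(x)-h(y))$ have a long history in the study of paired comparisons (Bradley & Terry, 1952; Debreu, 1958; Oliveira et al., 2018). The axioms studied here are those of Cousins et al. (2025). We retain two of their ideas: encoding a countable domain by powers of an integer, and exchanging opposite corners of a rectangle. However, we need neither their commutativity argument nor the Deep Sets theorem (Zaheer et al., 2017, Theorem 7). The latter supplies a vector-valued inner function, whereas their argument uses a scalar one.

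Once the group structure is recognized, the existence of $\sigma$ is a case of the associativity theorem of Aczél (1948). Craigen & Páles (1989) gave a streamlined proof of that theorem, and Sameshima (2026, Appendix C) gives a recent full exposition. They treat the more general setting of semigroups. They define the scale by a cut in the rationals, then verify its additivity, continuity, and strict monotonicity. Alternatively, one can show that the group is ordered and Archimedean, embed it in $\mathbb R$ following Hölder (1901), and prove that the embedding is onto. Either theorem contains the main difficulty, and we invoke neither.

Closest to our argument is Glück (2014), who also uses the classical device of dyadic powers and extends them monotonically to real exponents. His Remark 2.9 observes, without proof, that this can replace Aczél's theorem for semigroups of positive elements. His Corollary 2.8 uses a reflection to exchange left and right continuity of translations. We do not claim these devices as new. Our simplification is to run the construction on the whole group from the single inequality (7) below, and to obtain continuity of $\sigma$ from group inversion. The final telescoping over features is standard in additive measurement (Krantz et al., 1971).

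## 3 A Model of Pairwise Decision-Making

Options lie in a nonempty product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d\subseteq\mathbb R^d$. A response function $H:\mathcal X^2\to[0,1]$ gives the probability $H(x,y)$ that $x$ is chosen over $y$. We write $x^{(i)}$ for feature $i$ of $x$. For a *context* $\omega\subseteq[d]$, we write $x^\omega$ for the features of $x$ in $\omega$, and set $\omega_i=\omega\setminus\{i\}$.

A *rectangle* on features $i\ne j$ is a quadruple $(x,x',x'',x''')$ in which $x'$ changes feature $i$ of $x$, $x''$ changes feature $j$ of $x$, and $x'''$ makes both changes.

### 3.1 Axioms on Decision Rules

**Definition 3.1** (Axioms of Cousins et al., 2025). The following are required for all $x,y,z\in\mathcal X$.

1. **Complementarity**: $H(x,y)=1-H(y,x)$.
2. **Weak Transitivity** (WT): $H(x,z)=f(H(x,y),H(y,z))$ for a fixed continuous $f:[0,1]^2\to[0,1]$.
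3. **Codomain Span**: $H(x,\cdot)$ attains every value in $(0,1)$.
4. **Noninteractive Compositionality** (NC): Some *rule* $g$ satisfies $H(x,x''')=g(H(x,x'),H(x,x''))$ on all rectangles.
5. **Conditionally Interactive Compositionality** (CIC): For a given context $\omega$, the same holds on all rectangles with $i,j\notin\omega$.

NC is thus CIC with $\omega=\emptyset$. Our positive results allow $g$ to depend on $(i,j)$, while our counterexample uses a single $g$.

**Definition 3.2** (Interior Transitivity and Balance). *Axiom 2°* is WT with $f$ required to be continuous only on $(0,1)^2$. A rule $g$ is *balanced* if, for arguments in $(0,1)$,

$$g(1-p,1-q)=1-g(p,q),\qquad\text{and}\qquad g(p,q)<g(p',q')\ \text{ whenever } p<p' \text{ and } q<q'.$$

The first condition says that it does not matter whether the baseline option is listed first or second. The second says that clearer wins over both single changes yield a clearer win over the joint change. Logistic regression on $\mathbb R^d$ with a nonzero weight vector satisfies axioms 1, 2°, and 3, and it satisfies NC with a balanced rule.

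### 3.2 Factoring the Response Function

**Theorem 3.3** (Axiomatic Factoring).

1. **Atomic Model**: Under axiom 1, if $\mathcal X$ is countable, there are $h:\mathcal X\to\mathbb R$ and $h_{\rm out}:\mathbb R\to[0,1]$ with
$$H(x,y)=h_{\rm out}\bigl(h(x)-h(y)\bigr).\tag{1}$$

2. **$\sigma$-Transitivity**: Under axioms 1, 2°, and 3, there are $h:\mathcal X\to\mathbb R$ and a CDF $\sigma$ of a symmetric continuous distribution with full support such that
$$H(x,y)=\sigma\bigl(h(x)-h(y)\bigr),\qquad H(x,z)=\sigma\bigl(\sigma^{-1}(H(x,y))+\sigma^{-1}(H(y,z))\bigr).\tag{2}$$

3. **Unconditional Factor Model**: Under the hypotheses of item 2 and NC with a balanced rule, the score in (2) has the form
$$h(x)=\sum_{i=1}^d h^i\bigl(x^{(i)}\bigr).\tag{3}$$

4. **Conditional Factor Model**: Under the hypotheses of item 2 and CIC for $\omega$ with a balanced rule, the score in (2) has the form
$$h(x)=\sum_{i=1}^d h^{i,x^{\omega_i}}\bigl(x^{(i)}\bigr).\tag{4}$$

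Substituting (3) or (4) into (2) gives the corresponding factoring of $H$, with $h_{\rm out}=\sigma$.

The proof of item 2 omits several steps found in the routes of Section 2. We never have to establish commutativity, invariance of the order under translations, convergence of the iterated roots, or density of their powers. Additivity needs no estimate, and the Archimedean argument takes one line.

### 3.3 The Theorem as Printed

The next result explains why both parts of Definition 3.2 are needed.

**Theorem 3.4** (Necessity of the Amendments).

1. **Vacuity**: No response function satisfies axioms 1, 2, and 3.
2. **Counterexample**: Let $d\ge2$, $\mathcal X=(0,\infty)^d$, and $v(x)=\sum_i x^{(i)}$. Then
$$H(x,y)=\frac{v(x)}{v(x)+v(y)}$$
satisfies axioms 1, 2°, and 3. It satisfies NC, and hence CIC for every $\omega$, with one continuous symmetric rule. Yet if $\omega$ omits at least two features, it has no factoring (1) with $h$ of the form (4), for any $h_{\rm out}$.
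3. **Necessity of Balance**: Under axioms 1, 2°, and 3, if $H$ has a factoring (1) with $h$ of the form (4), then CIC holds for $\omega$ with a balanced rule.

The counterexample locates a gap in the original proof, whose technical lemma asserts that the effects of two changes add on the $\sigma^{-1}$ scale. Here that scale is the log-odds. The option $(1,1)$ has odds $2/3$ against each of $(2,1)$ and $(1,2)$, but its odds against $(2,2)$ are $1/2$ rather than $4/9$.

**Corollary 3.5** (Cousins et al., 2025, Theorem 3.4). Axiom 1 implies (1) on countable domains. Axioms 1–3 imply (2). Together with NC they imply (3), and together with CIC they imply (4).

We read the context in (4) as the one for which CIC is assumed. If it may be chosen freely, then (4) follows from (2) alone by taking $\omega=[d]$.

## 4 Discussion, Limitations, and Future Work

Items 1 and 2 of the original theorem have elementary proofs, and item 2 holds under a weaker, satisfiable hypothesis. Items 3 and 4 *as printed* are proved here through the inconsistency of their hypotheses. By the counterexample, every proof of them must use continuity on the boundary of the square, which is the source of that inconsistency. Their substantive versions assume balance, and this assumption excludes no model that satisfies the conclusion. None of this affects the experiments of Cousins et al. (2025), which fit factor models directly.

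We do not classify the decision-makers that satisfy NC only with unbalanced rules. The counterexample is additive in Bradley–Terry strengths rather than in their logarithms, and future work could ask which regularity assumptions leave only examples of this kind.

## A Proof Compendium

Throughout, $I=(0,1)$ and $p*q=f(p,q)$. Complementarity gives $H(x,x)=\frac12$. Recall that, by the intermediate value theorem, a continuous injective real function on an interval is strictly monotone.

### Proof of Theorem 3.3

**Item 1.** List $\mathcal X$ as $x_0,x_1,\dots$ without repetition, and set $h(x_n)=3^n$. If $3^a-3^b=3^c-3^e$, then $3^a+3^e=3^c+3^b$. Comparing ternary digits, either $(a,b)=(c,e)$, or else $a=b$ and $c=e$. In both cases $H(x_a,x_b)=H(x_c,x_e)$. Thus (1) defines $h_{\rm out}$ consistently on the differences that occur, and we set it to $\frac12$ elsewhere.

**Item 2.** *The group.* By axioms 1 and 2°,

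$$H(x,z)=H(x,y)*H(y,z),\qquad H(y,z)=\bigl(1-H(x,y)\bigr)*H(x,z).\tag{5}$$

By codomain span, every finite sequence in $I$ occurs as $H(x_0,x_1),H(x_1,x_2),\dots$ along some chain of options. Applying (5) to such chains, and to triples with a repeated option, gives for all $p,q\in I$

$$(1-p)*(p*q)=q,\qquad p*\tfrac12=\tfrac12*p=p,\qquad p*(1-p)=\tfrac12.\tag{6}$$

The continuous map $q\mapsto p*q$ is therefore injective on the open interval $I$. It is thus strictly monotone and cannot attain $0$ or $1$, so $I$ is closed under $*$. Computing $H(x_0,x_3)$ in two ways gives associativity. Hence $(I,*)$ is a group with identity $\frac12$ and inversion $p\mapsto1-p$.

For $c\in(\frac12,1)$, the continuous function $q\mapsto c*q-q$ has no zero on $I$, by cancellation, and it is positive at $\frac12$. Therefore

$$c*q>q\qquad\text{for all } c\in(\tfrac12,1),\ q\in I.\tag{7}$$

*Square roots.* Let $c_0=\frac34$. Given $c_n\in(\frac12,1)$, we have $\frac12*\frac12<c_n<c_n*c_n$, so some $c_{n+1}\in(\frac12,c_n)$ satisfies $c_{n+1}*c_{n+1}=c_n$. For $k\in\mathbb Z$, let $\tau(k/2^n)$ be the $k$th power of $c_n$ in the group. This is unchanged by $(k,n)\mapsto(2k,n+1)$, so $\tau$ is well defined on the dyadic rationals. Passing to a common denominator shows that $\tau(r+r')=\tau(r)*\tau(r')$ and, by (7), that $\tau$ is strictly increasing.

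*The sigmoid.* For real $t$, define the left limit

$$\sigma(t)=\sup\{\tau(r): r<t,\ r\text{ dyadic}\}.$$

It lies between two values of $\tau$, hence in $I$. The function $\sigma$ is left-continuous by construction. It is strictly increasing because two dyadics lie between any two distinct reals. Letting $r\uparrow s$ and $r'\uparrow t$ in $\tau(r+r')=\tau(r)*\tau(r')$ gives

$$\sigma(s+t)=\sigma(s)*\sigma(t).\tag{8}$$

Homomorphisms preserve identities and inverses, so $\sigma(0)=\frac12$ and $\sigma(-t)=1-\sigma(t)$. This reflection turns left continuity into right continuity, so $\sigma$ is continuous.

If $\ell=\lim_{t\to\infty}\sigma(t)$ were below $1$, then (8) would give $\ell=\sigma(1)*\ell$, contradicting (7). Thus $\sigma$ tends to $1$ at $+\infty$ and, by reflection, to $0$ at $-\infty$. It is therefore a bijection $\mathbb R\to I$ and a CDF of the required kind.

*The score.* We check that $H(x,y)\in I$ for all $x,y$. Choose three options $z$ with distinct values $H(y,z)\in I$. By the second identity in (5), the three values $H(x,z)$ are distinct, so one of them lies in $I$. For that $z$, we get $H(x,y)=H(x,z)*H(z,y)\in I$.

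We may now fix $o\in\mathcal X$ and set $h(x)=\sigma^{-1}(H(x,o))$. By (8),

$$H(x,y)=H(x,o)*H(o,y)=\sigma(h(x))*\sigma(-h(y))=\sigma\bigl(h(x)-h(y)\bigr).$$

The second identity in (2) follows by adding score differences.

**Items 3 and 4.** Item 3 is the case $\omega=\emptyset$ of item 4. Take a rectangle $(x,x',x'',x''')$ on features $i,j\notin\omega$. Its reversal $(x''',x'',x',x)$ is also a rectangle on $i,j$. Apply CIC to both, and take complements in the second equation using the first balance condition:

$$g\bigl(H(x,x'),H(x,x'')\bigr)=H(x,x''')=g\bigl(H(x'',x'''),H(x',x''')\bigr).$$

On the $\sigma^{-1}$ scale, each argument on the left exceeds its counterpart on the right by the same number, $h(x)-h(x')-h(x'')+h(x''')$. By the second balance condition, this number is neither positive nor negative. Thus

$$h(x')-h(x)=h(x''')-h(x''),\tag{9}$$

which also holds trivially if either change leaves $x$ as it is.

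For $S\subseteq[d]$, let $x_S$ agree with $x$ on $S$ and with $o$ elsewhere. Suppose $\omega\subseteq S$ and $i\notin S$. By (9), the increment $h(x_{S\cup\{i\}})-h(x_S)$ is unaffected by deleting from $S$ a feature outside $\omega$. It therefore equals its value at $S=\omega$. Adding the features outside $\omega$ one at a time gives

$$h(x)=h(x_\omega)+\sum_{i\notin\omega}\bigl(h(x_{\omega\cup\{i\}})-h(x_\omega)\bigr).$$

The $i$th summand depends only on $x^\omega$ and $x^{(i)}$, as (4) requires. If $\omega=\emptyset$, the leading term is $h(o)=0$. Otherwise it is a function of $x^\omega$, so we use it as the term of one feature in $\omega$ and give the other features in $\omega$ the term $0$. ∎

### Proof of Theorem 3.4

**Item 1.** If $f$ is continuous on $[0,1]^2$, we may let $p\to1$ in (6). This gives $0*(1*q)=q$ for $q\in I$, and $1*\frac12=1$. The map $q\mapsto1*q$ is then continuous and injective on $I$, hence strictly monotone. Yet it attains its maximum at $\frac12$, a contradiction.

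**Item 2.** We have $H(x,y)=\operatorname{logistic}(\ln v(x)-\ln v(y))$, and $\ln v$ maps $\mathcal X$ onto $\mathbb R$. So axioms 1, 2°, and 3 hold, with $f(p,q)=\operatorname{logistic}(\operatorname{logit}p+\operatorname{logit}q)$ on $I^2$ and arbitrary values on the boundary.

On every rectangle, $v(x''')=v(x')+v(x'')-v(x)$. Since $1/H(x,y)=1+v(y)/v(x)$, we obtain

$$\frac1{H(x,x''')}=\frac1{H(x,x')}+\frac1{H(x,x'')}-2.$$

Thus NC holds with $g(p,q)=1/\max\{1,\ 1/p+1/q-2\}$. Setting $g=0$ when $pq=0$, this rule is symmetric and continuous on $[0,1]^2$. It also applies when disjoint blocks of features are changed.

On any rectangle with $i,j\notin\omega$, a score of the form (4) satisfies (9). Whatever $h_{\rm out}$ is, (1) then forces

$$H(x,x')=H(x'',x''').\tag{10}$$

Now let each change add $1$ to its feature, and write $v=v(x)$. The two sides of (10) are $\frac{v}{2v+1}$ and $\frac{v+1}{2v+3}$, which differ.

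**Item 3.** As just shown, the factoring implies (10). Apply the second identity in (2) to the triple $(x,x'',x''')$ and substitute (10). This gives CIC with $g(p,q)=\sigma(\sigma^{-1}(p)+\sigma^{-1}(q))$. The rule is balanced because $\sigma$ is strictly increasing and $\sigma(-t)=1-\sigma(t)$. ∎

### Proof of Corollary 3.5

The first two claims follow from items 1 and 2 of Theorem 3.3, since axiom 2 implies axiom 2°. The last two hold by item 1 of Theorem 3.4, since no response function meets their hypotheses. ∎
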